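# The Optimal Delay Exponent in OFDM Downlink with Time-correlated Channels and Outdated Channel State

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a downlink with $n$ users and $n$ sub-carriers, known scheduling policies make the probability that the largest packet delay exceeds a fixed threshold $b$ decay exponentially in $n$. These policies observe the current state of every channel. We determine the optimal delay performance when that state must instead be predicted from its past. We consider independent, identically distributed ON/OFF links with arbitrary stationary mixing time-correlation, bounded ergodic arrivals of rate $p$, and channel state that is one slot old. Let $\bar q$ be the best ON probability that can be predicted, and assume $p<\bar q<1$. We show that the rate-function is zero at every fixed threshold, and that the optimal largest delay is $\log^*n+O(1)$. When $b\gg\sqrt{\log n\,\log^*n}$ and $bn^{-1/b}=O(1)$, the optimal violation probability is

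$$\exp\Big\{-(1+o(1))\Big(1-\frac p{\bar q}\Big)\log\frac1{1-\bar q}\cdot b\,n^{1-1/b}\Big\}.$$

Hence the smallest threshold that supports a given positive rate-function is $(1+o(1))\log n/\log\log n$. An index policy that replicates packets according to their ages comes arbitrarily close to the optimal constant. We also obtain bounds, with non-matching constants, for longer feedback delays and for ACK/NACK feedback, under corresponding load and mixing conditions.

## I. Introduction

The base station (BS) of an OFDM cell divides its band into many sub-carriers and reassigns them to users in every time-slot. A standard model has one queue per user, one server per sub-carrier, and a randomly varying link between each queue and each server. Delay is measured by the *rate-function*: the exponential rate at which the probability that some packet has waited more than $b$ slots decays with the system size $n$.

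Bodas et al. [2] studied this regime for queue lengths. Sharma and Lin [3] treated delay. Ji et al. [4] showed that *oldest packets first* (OPF) policies are rate-function optimal for i.i.d. channels, and a greedy policy is nearly optimal [5]. Qian, Ji, Srinivasan and Shroff [1] introduced alternating renewal channels. They proved that OPF policies remain optimal when the channel is non-negatively correlated and its OFF periods are geometric.

In all of these works the BS sees all $n^2$ links exactly before it schedules. In practice, channel reports are old by the time they are used, and time-correlation is the reason they are useful at all. Delayed or partial channel information has been studied for throughput [6], for resource allocation from acknowledgments [7], and for large-buffer asymptotics with a fixed number of users [8]. To our knowledge, the following question has not been answered: *What delay guarantees survive in the many-channel regime when a time-correlated channel can only be predicted, and which policy attains them?*

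Our contributions are as follows. They assume that no link can be predicted ON with probability arbitrarily close to one.

- For one-slot-old channel state, we determine the optimal trade-off between delay and reliability, up to an additive constant in the threshold and a factor $1\pm\epsilon$ in the exponent. The result covers every load below capacity and extends down to probabilities $e^{-In}$, for any fixed $I$. The time-correlation enters the leading term through the single number $\bar q$.
- We give an index policy, tuned to the threshold, that attains this trade-off with one bipartite matching per slot.
- We show that fixed allocations by age order, the natural extension of OPF, have rate-function zero at every threshold $b=o(\log n)$. The optimum needs only about $\log n/\log\log n$.
- With feedback delay $d$, and under suitable load and mixing conditions, the two delay scales become $d\log^*n$ and $d\log n/\log\log n$. This holds even with ACK/NACK feedback alone.

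Several ingredients come from parallel computing. Replicating a fixed set of jobs on unreliable machines is studied for expected makespan in [9], [10]. Obtaining $\log^*n$ rounds by giving survivors rapidly growing shares of the resource is a known idea; see [11] and its references. Failing the tasks that have the fewest processors is the adversary behind the $\log n/\log\log n$ bounds for the Write-All and Do-All problems [12], [13]. Weights that are exponential in age appear in Spencer's tenure game [14]. What is new here is the sharp probability exponent for a queueing system with continuing arrivals and correlated links.

Section II describes the model. Section III bounds the exponent of every policy, and Section IV analyzes our policy. Section V compares the two bounds. Section VI treats weaker feedback, and Section VII concludes.

## II. System Model

There are $n$ queues (users) and $n$ servers. The system starts empty and runs in slots $t=1,2,\dots$. Packets are never dropped. A packet has age $0$ in its arrival slot, and $W(t)$ is the largest age present at the beginning of slot $t$. Logarithms are natural, and $\log^*n$ is the number of times $\log$ must be applied to $n$ to reach a value at most $1$.

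### A. Arrival Process

Let $A_i(t)$ be the number of arrivals to queue $i$ at the beginning of slot $t$.

**Assumption 1.** The processes $A_i$ are i.i.d. across users, stationary and ergodic. They take values in $\{0,\dots,L\}$ and have mean $p>0$.

### B. Stochastic Connectivity and Feedback

Let $C_{i,j}(t)=1$ if the link between queue $i$ and server $j$ is ON in slot $t$, and $C_{i,j}(t)=0$ if it is OFF. We also allow side information $Z_{i,j}(t)$, such as a noisy estimate of $C_{i,j}(t)$. It may be absent.

**Assumption 2.** The processes $(C_{i,j}(t),Z_{i,j}(t))_{t\in\mathbb Z}$ are i.i.d. across links and independent of the arrivals. Each is stationary and mixing, meaning that any two events become asymptotically independent as one of them is shifted in time.

No mixing rate is required. Let $\mathcal G_{i,j}(t)$ be the history generated by $C_{i,j}(s)$ for $s<t$ and $Z_{i,j}(s)$ for $s\le t$. Define

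$$q_{i,j}(t)=\mathbb P\big(C_{i,j}(t)=1\mid\mathcal G_{i,j}(t)\big),\qquad \bar q=\operatorname{ess\,sup}q_{i,j}(t),\qquad\bar\gamma=\log\frac1{1-\bar q}.$$

**Assumption 3.** $p<\bar q<1$.

A policy assigns each server to at most one queue per slot. With *feedback delay* $d$, the assignment in slot $t$ may depend on the arrivals so far, on all histories $\mathcal G_{i,j}(t-d+1)$, and on independent randomness. Unless stated otherwise, $d=1$.

The number of packets leaving a queue in a slot is at most the number of ON servers assigned to it. Our upper bound uses only this constraint, so it allows ideal coding among one user's packets. Our policy uses plain repetition. A server succeeds with probability at most $\bar q$, so no load above $\bar q$ can be supported.

Let $\mathcal F_t$ be generated by all $\mathcal G_{i,j}(t)$, the policy's randomness, and the entire arrival process. We repeatedly use the following consequence of independence and the chain rule.

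**Property (P).** Given $\mathcal F_t$, the links evolve independently. Any $\mathcal F_t$-measurable collection of $m$ (link, slot) pairs, in slots $t$ or later, is entirely OFF with conditional probability at least $e^{-\bar\gamma m}$.

### C. Problem Formulation

Define the violation probability of a policy and the optimal *delay exponent* by

$$V_n(b)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb P(W(t)>b),\qquad E_n(b)=-\log\inf_{\text{policies}}V_n(b).$$

When the system converges to a steady state, $V_n(b)$ is the steady-state probability used in [1]. The optimal rate-function is $\lim_n E_n(b)/n$. Put

$$\psi_n(k)=k\,n^{1-1/k},\qquad\kappa(x)=\Big(1-\frac px\Big)\log\frac1{1-x},\qquad\kappa=\kappa(\bar q).$$

Fix any $B\ge1$. Call an integer $k\ge2$ *admissible* if $\psi_n(k)\le Bn$, that is, if $n^{1/k}\ge k/B$. For large $n$, every admissible $k$ satisfies

$$k\le\log n,\qquad \sqrt{\log n}/B\le n^{1/k}\le\sqrt n,\qquad\psi_n(k)\ge\sqrt n.\tag{1}$$

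The lower bound on $n^{1/k}$ follows by separating $k\le\sqrt{\log n}$ from $k>\sqrt{\log n}$.

All asymptotic statements below are uniform over admissible $k$, over time, and over policies. Constants may depend on the arrival and channel laws and on fixed parameters such as $B$, $d$ and $\epsilon$.

## III. An Upper Bound on the Delay Exponent

**Theorem 1.** Let Assumptions 1–3 hold, with feedback delay $d\ge1$. There is an integer $c$ such that:

(a) $V_n(d(\log^*n-c))\to1$ uniformly over policies.

(b) For every $\epsilon>0$, all large $n$ and all admissible $k$,

$$E_n\big(d(\log^*n+k-c)\big)\le(d\bar\gamma+\epsilon)\,\psi_n(k).$$

(c) If $d=1$, the constant $d\bar\gamma$ in (b) can be replaced by $\kappa$.

A *round* consists of $d$ consecutive slots. The assignments in a round that begins in slot $t$ are $\mathcal F_t$-measurable. A user is *starved* in a period if it is assigned no ON server during that period.

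The first lemma shows that many users are typically starved for almost $\log^*n$ rounds.

**Lemma 1.** There is an integer $c_0$ such that the following holds with $h=\log^*n-c_0$. For each $t$, with probability $1-o(1)$, at least $n/\log n$ users have an arrival in slot $t$ and are starved in the $h$ rounds beginning at $t$.

*Proof.* Let $z_0=2/\mathbb P(A_1(1)\ge1)$ and $z_{j+1}=4z_je^{2d\bar\gamma z_j}$. With probability $1-o(1)$, at least $n/z_0$ users have an arrival in slot $t$.

Suppose that at least $n/z_j$ of them have been starved for $j$ rounds. The next round contains at most $dn$ assignments, so at least $n/(2z_j)$ of these users get at most $2dz_j$ each. By (P), those users are starved independently, and the expected number starved is at least $2n/z_{j+1}$. By the Chernoff bound, at least $n/z_{j+1}$ are starved, except with probability at most $e^{-n/(4z_{j+1})}$.

Put $\beta=4+2d\bar\gamma$ and $y_j=2\beta z_j$. Then $y_{j+1}\le2\beta e^{y_j/2}\le e^{y_j}$. With $c_0=\log^*y_0+2$, this gives $z_h\le y_h\le\log n$. The total failure probability is at most $o(1)+he^{-n/(4\log n)}=o(1)$. ∎

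The second lemma bounds the cost of starving one user for longer. Let $M_m=\lfloor(n/\log n)^{1/m}\rfloor$.

**Lemma 2.** Let $S$ be an $\mathcal F_t$-measurable set of users. On $\{|S|\ge n/\log n\}$, the conditional probability that some user of $S$ is starved in the $m$ rounds beginning at $t$ is at least $\exp(-d\bar\gamma mn/M_m)$.

*Proof.* Write $M=M_m$ and take $S_0\subseteq S$ of size $M^m$. In round $j$, let $S_j$ consist of the $|S_{j-1}|/M$ members of $S_{j-1}$ with the fewest assignments. Together they have at most $dn/M$ assignments. By (P), all of them are starved in that round with conditional probability at least $e^{-d\bar\gamma n/M}$. The sets are nested and $|S_m|=1$, so multiplying these bounds proves the lemma. ∎

*Proof of Theorem 1.* Take $c=c_0+2$. Part (a) follows from Lemma 1. For (b) and (c), it suffices to bound from below the probability that a packet reaches age $d(h+k-1)$.

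***Case 1: $k<(\log n)^{1/3}$.*** Here

$$M_{k-1}/n^{1/k}\ge\tfrac12\exp\big(k^{-2}\log n-\log\log n\big)\to\infty.$$

Lemma 1, followed by Lemma 2 with $m=k-1$, gives probability at least $e^{-o(\psi_n(k))}$. This proves both (b) and (c).

***Case 2: $k\ge(\log n)^{1/3}$.*** By (1), $M:=M_k=(1+o(1))n^{1/k}$. Lemma 1, followed by Lemma 2 with $m=k$, proves (b).

For (c), let $d=1$, put $\bar\sigma=1-p/\bar q$, and fix $\eta\in(0,1)$. We show that a policy which spends more than the spare fraction $\bar\sigma$ of its servers on the starved users exposes the other users to a cheaper violation.

Let $s=t+h$. With probability $1-o(1)$, the event of Lemma 1 occurs and each of the slots $s,\dots,s+k-1$ has at least $pn-n^{2/3}$ arrivals. The latter follows from Chebyshev's inequality. This joint event is in $\mathcal F_s$, and we work on it.

Choose a set $S_0$ of $M^k\le n/\log n$ of the starved users. Define $S_1,\dots,S_k$ as in Lemma 2, with step $j$ taking place in slot $s+j-1$. Let $u_j$ be the number of servers assigned to $S_{j-1}$ in that slot. Say that step $j$ *succeeds* if both of the following hold:

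- All users of $S_j$ are starved in that slot.
- At most $\bar q(n-u_j)+\sqrt n$ of the servers assigned outside $S_{j-1}$ are ON.

The two conditions concern different links, and $S_j$ has at most $u_j/M$ servers. By (P) and Chebyshev's inequality, step $j$ succeeds with conditional probability at least $\frac12e^{-\bar\gamma u_j/M}$.

Let $J$ be the first $j\le k$ with $u_1+\dots+u_j\ge(\bar\sigma+\eta)kn$, and let $J=k$ if there is none. Both $u_j$ and the event $\{j\le J\}$ are known before the outcome of step $j$. Hence

$$\mathbb E\Big[\prod_{j\le J}2e^{\bar\gamma u_j/M}\,\mathbf 1\{\text{step }j\text{ succeeds}\}\ \Big|\ \mathcal F_s\Big]\ge1.$$

Since $\sum_{j\le J}u_j\le(\bar\sigma+\eta)kn+n$, the first $J$ steps all succeed with probability at least

$$2^{-k}e^{-\bar\gamma((\bar\sigma+\eta)k+1)n/M}=\exp\{-(\kappa+\bar\gamma\eta+o(1))\psi_n(k)\}.\tag{2}$$

Suppose they do. If $J=k$, a packet has reached age $h+k$.

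If $J<k$, consider the users outside $S_0$. During the $J$ steps they have at least $pJn-o(kn)$ arrivals. The number of successful transmissions to them is at most

$$\bar q\big(Jn-(\bar\sigma+\eta)kn\big)+J\sqrt n\le pJn-\bar q\eta kn+o(kn).$$

So at least $\bar q\eta kn/2$ of these arrivals are still waiting at the beginning of slot $s+J$.

Let $a=\lfloor\bar q\eta k/(4L)\rfloor$. At most $Lan\le\bar q\eta kn/4$ of these waiting packets have age at most $a$, and each user holds at most $Lk$ of them. Therefore at least $\bar q\eta n/(4L)\ge n/\log n$ users hold a packet of age greater than $a$.

Apply Lemma 2 to these users with $m=h+k-a$. Since $h=o(k)$, we have $k/2\le m\le(1-\eta')k$ for a constant $\eta'>0$. By (1), $mn/M_m=o(\psi_n(k))$. Thus a packet reaches age $h+k$ with conditional probability at least $e^{-o(\psi_n(k))}$.

Combining the two possibilities, the right side of (2) bounds from below the probability that $W\ge h+k$ somewhere in $[t,t+2(h+k)]$. Averaging over $t$ loses a factor $O(\log n)$, which is negligible by (1). Taking $\eta$ small proves (c). ∎

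## IV. Achievable Exponent of Age-Weighted Replication

Fix $q\in(p,\bar q)$ and put $\gamma=\log\frac1{1-q}$. Fix $\eta>0$ small enough that

$$\rho=\frac{p+2\eta}q\qquad\text{satisfies}\qquad\sigma:=1-\rho-4\eta>0.$$

For an admissible $k$, set

$$\lambda=e\,n^{1/k},\qquad\zeta=\lambda^{-1/4},\qquad f=\lfloor k\lambda^{-1/3}\rfloor,\qquad\ell=\log^*n+c_1(1+f).$$

The integer constant $c_1$ is chosen in Lemma 6. By (1), $\lambda\to\infty$ and $\ell+k=O(\log n)$. We abbreviate $\psi=\psi_n(k)=ekn/\lambda$.

A packet is *live* if its age is less than $\ell+k$, and *late* otherwise. A live packet of age at least $\ell$ is *urgent*. In slot $t$, define

$$\Phi(t)=\sum_{x\text{ urgent}}\lambda^{\mathrm{age}(x)-\ell}.$$

An urgent packet $x$ has weight $w_x=\lambda^{\mathrm{age}(x)-\ell}/\Phi(t)$, and all other packets have weight $0$. Let $\tilde w_x=\min\{w_x,\lambda^{-1/2}\}$. A link is *promising* in slot $t$ if $q_{i,j}(t)\ge q$.

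**Definition 1 (Age-Weighted Replication, AWR).** In each slot, rank the live packets from oldest to youngest, with a fixed tie-breaking rule. The packet $x$ of rank $r$ requests

$$m_x=\mathbf 1\{r\le\lceil\rho n\rceil\}+\big\lfloor\eta\sqrt{n/r}\big\rfloor+\lfloor\sigma n\tilde w_x\rfloor\tag{3}$$

servers. The oldest late packet, if there is one, requests one server. If all requests can be matched to distinct servers over promising links, each server sends a copy of its packet, and a packet leaves when any of its copies succeeds. Otherwise the slot is *blocked* and nothing is sent.

The first term of (3) carries the load. The second reduces the survivors of each slot's arrivals to $o(n)$ within about $\log^*n$ slots. The third spends the spare capacity and determines the exponent.

**Theorem 2.** Let Assumptions 1–3 hold, with $d=1$. For every $\epsilon>0$ there is an integer $c$ such that, for all large $n$ and all admissible $k$, AWR with suitable parameters satisfies

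$$V_n(\log^*n+k+c)\le\exp\{-(\kappa-\epsilon)\psi_n(k)\}.$$

We first identify a class of typical sample paths. Part 1 shows that few packets are urgent on these paths. Part 2 bounds the probability that an urgent packet becomes late. Throughout, $n$ is large.

### A. Properties of the Policy

Since $\sum_r\lfloor\eta\sqrt{n/r}\rfloor\le2\eta^2n$, the total request is at most $(\rho+2\eta^2+\sigma)n+2\le(1-\eta)n$.

A single user has at most $L$ packets of each age. The first two terms of (3) therefore contribute $O(\sqrt n\log n)$ to its request. Its weights decrease geometrically from its oldest urgent packet, so the third term contributes at most $Ln(\lambda^{-1/2}+\sum_{a\ge1}\lambda^{-a})$. Thus, on every sample path,

$$\text{the total request is at most }(1-\eta)n,\text{ and each user requests }o(n).\tag{4}$$

A *window* is an interval of $3n$ slots. Slots before slot $1$ contain no packets and are not blocked.

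**Lemma 3.** There is $a_0>0$ such that each slot is blocked with probability at most $e^{-a_0n}$. For each $I>0$ there is a constant $K$, not depending on $c_1$, such that a given window contains $K$ or more blocked slots with probability at most $e^{-In}$.

*Proof.* See Appendix A. ∎

**Lemma 4.** For each $I>0$ there is a constant $c_2$ with the following property. Except with probability at most $e^{-In}$, every subinterval of a given window has at most $(p+\eta)n\tau+c_2n$ arrivals, where $\tau$ is its length.

*Proof.* See Appendix B. ∎

Fix $K$ and $c_2$ by taking $I=\gamma B$, so that $e^{-In}\le e^{-\gamma\psi}$.

An unblocked slot $t$ is *unlucky* if, for some $r\le n$, the number of undelivered packets among the $r$ oldest live packets exceeds its mean given $\mathcal F_t$ by more than $\zeta n$. A window is *typical* if it satisfies the conclusion of Lemma 4, has at most $f$ blocked slots, and has at most $f$ unlucky slots.

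**Lemma 5.** A given window is typical with probability at least $1-3e^{-\gamma\psi}$.

*Proof.* The arrival condition fails with probability at most $e^{-\gamma\psi}$.

If $f\ge K$, the second part of Lemma 3 gives the same bound for the condition on blocked slots. If $f<K$, then $k<K\lambda^{1/3}$ and so $\psi=o(n)$. The probability of any blocked slot is then at most $3ne^{-a_0n}\le e^{-\gamma\psi}$.

Different packets use different links, so their deliveries are conditionally independent. By Hoeffding's inequality and (1), a slot is unlucky with conditional probability at most $ne^{-2\zeta^2n}$. Hence the probability of at least $f+1$ unlucky slots is at most

$$\big(3n^2e^{-2\zeta^2n}\big)^{f+1}\le e^{-(f+1)n\lambda^{-1/2}}\le e^{-kn\lambda^{-5/6}}\le e^{-\gamma\psi}.\qquad∎$$

### B. Part 1: Few Packets Are Urgent

**Lemma 6.** The constant $c_1$ can be chosen so that, if the window ending at $t$ is typical, every slot $u\in[t-n,t]$ has at most $2\zeta n$ urgent packets.

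*Proof.* Call a slot *good* if it is neither blocked nor unlucky. All but at most $2f$ slots of the window are good. Put $v=u-\ell$. We may assume $v\ge1$.

Let $Q(s)$ be the number of live packets at the beginning of slot $s$. Always $Q(s)=O(n\log n)$. A good slot with $Q(s)\ge\rho n$ delivers at least $(p+2\eta-\zeta)n$ packets. If $Q\ge\rho n$ held throughout $[v-n,v]$, the arrival bound would give

$$Q(v)\le O(n\log n)-(\eta-\zeta)n^2<0.$$

So this interval has a last slot with $Q<\rho n$. Counting arrivals and deliveries from that slot gives

$$Q(v)\le(2+c_2+2f)n.$$

For $s\ge v$, let $R(s)$ be the number of live packets at the beginning of slot $s$ that arrived by slot $v$. These packets hold the ranks $1,\dots,R(s)$. The sequence $R$ is non-increasing, $R(v)=Q(v)$, and $R(u)$ is the number of urgent packets in slot $u$.

Let $\phi(x)=2xe^{-\gamma\eta/\sqrt x}$. Fix $x_0\in(0,\rho)$ so small that

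$$\phi(x)^{-1/4}\ge\exp(x^{-1/4})\qquad\text{for all }0<x\le x_0.\tag{5}$$

While $R\ge x_0n$, each good slot reduces $R$ by at least $qx_0n-\zeta n\ge qx_0n/2$. Hence $O(1+f)$ good slots bring $R$ below $x_0n$.

If $R\le xn$ with $x\le x_0$, each of these packets has at least $\eta/\sqrt x$ copies. After a good slot,

$$R\le\big(xe^{-\gamma\eta/\sqrt x}+\zeta\big)n\le\max\{\phi(x),2\zeta\}\,n.$$

By (5), $\log^*n$ iterations of $\phi$ take $x_0$ to at most $n^{-4}\le2\zeta$. So $\log^*n$ further good slots give $R\le2\zeta n$. Including the slots that are not good, at most $\log^*n+c_1(1+f)=\ell$ slots are needed, for a suitable constant $c_1$. ∎

### C. Part 2: Urgent Packets Rarely Become Late

Let $\xi_x$ indicate that packet $x$ is not delivered in slot $u$. Define

$$\theta_u=\sum_xw_x\xi_x\in[0,1],\qquad X_u=e^{2\eta}\lambda\theta_u,\qquad\mu=\gamma\sigma e^{-3\eta}n^{1-1/k}.$$

The factor $\lambda\theta_u$ bounds the growth of $\Phi$ in slot $u$, apart from newly urgent packets.

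**Lemma 7.** If slot $u$ is unblocked and has at most $2\zeta n$ urgent packets, then $\mathbb E[X_u^\mu\mid\mathcal F_u]\le1$.

*Proof.* Put $\Lambda=e^{3\eta}\lambda$ and $\tilde\theta=\sum_x\tilde w_x\xi_x$. We claim that

$$\Lambda\theta_u\le\exp(\Lambda\tilde\theta/e).$$

If $\tilde\theta=\theta_u$, this is the inequality $y\le e^{y/e}$. Otherwise a packet with truncated weight is undelivered, so $\tilde\theta\ge\lambda^{-1/2}$. The right side is then at least $\exp(\lambda^{1/2}/e)\ge\Lambda$, which proves the claim.

Since $\mu\Lambda/e=\gamma\sigma n$, we obtain $(\Lambda\theta_u)^\mu\le\exp(\gamma\sigma n\tilde\theta)$.

Each urgent packet has rank at most $2\zeta n$, so $m_x\ge\eta(2\zeta)^{-1/2}+\sigma n\tilde w_x-1$. It is undelivered with probability at most $e^{-\gamma m_x}$. Therefore

$$\mathbb E\big[e^{\gamma\sigma n\tilde w_x\xi_x}\mid\mathcal F_u\big]\le1+\exp\big(\gamma-\gamma\eta(2\zeta)^{-1/2}\big)\le1+\lambda^{-2}.$$

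There are at most $n$ urgent packets, and their $\xi_x$ are conditionally independent. Thus

$$\mathbb E[(\Lambda\theta_u)^\mu\mid\mathcal F_u]\le e^{n/\lambda^2}\le e^{\eta\mu},$$

because $\mu$ has order $n/\lambda$. Finally, $X_u=e^{-\eta}\Lambda\theta_u$. ∎

Say that a *miss* occurs in slot $t$ if a packet of age $\ell+k-1$ is not delivered in that slot.

**Lemma 8.** For every $t$, the probability of a miss in slot $t$ is at most

$$P_{\rm miss}:=3e^{-\gamma\psi}+(n+1)e^{-(1-\eta)\mu k}.$$

*Proof.* Let $\Psi(u)=\lambda\theta_u\Phi(u)$, with $\Psi(u)=0$ for $u\le0$. Always $\Psi(u)\le Lnk\lambda^k$. A miss in slot $t$ implies $\Psi(t)\ge\lambda^k=e^kn$.

Suppose that a miss occurs and that the window ending at $t$ is typical. Newly urgent packets contribute $1$ each to $\Phi$. By Lemma 6, $\Phi(u)\le\Psi(u-1)+2\zeta n$ for $u\in[t-n,t]$. Since $1+2\zeta\le e^\eta$,

$$\Psi(u)\le e^{-\eta}X_u\max\{\Psi(u-1),n\}.\tag{6}$$

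We claim that $\prod_{u=s}^tX_u\ge e^k$ for some $s\in[t-n,t]$. If $\Psi(s-1)\le n$ for some $s$ in this interval, take the last such $s$ and iterate (6). Otherwise take $s=t-n$. Iterating (6) then shows that the product is at least $e^{\eta n}/(Lnk)\ge e^k$.

Let $X'_u=X_u$ when the hypothesis of Lemma 7 holds, and $X'_u=1$ otherwise. That hypothesis is $\mathcal F_u$-measurable, so $\mathbb E\prod_{u=s}^t(X'_u)^\mu\le1$ for each fixed $s$.

In a typical window, the hypothesis fails in at most $f$ slots of $[t-n,t]$. Moreover, $X_u\le e^{2\eta}\lambda$ and $f\log(e^{2\eta}\lambda)\le\eta k$. Hence $\prod_{u=s}^tX'_u\ge e^{(1-\eta)k}$ for some $s\in[t-n,t]$. Markov's inequality, a union bound over $s$, and Lemma 5 complete the proof. ∎

### D. Proof of Theorem 2

We have $W(t)>\ell+k-1$ exactly when a late packet is present. A miss creates at most $Ln$ late packets. An unblocked slot containing a late packet delivers one with conditional probability at least $q$. So the expected number of such slots up to time $T$ is at most $TLnP_{\rm miss}/q$.

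Now consider a blocked slot containing a late packet. Either it begins a run of $K$ blocked slots, or the next unblocked slot comes within $K-1$ slots and still contains that packet. By Lemma 3,

$$V_n(\ell+k-1)\le\frac{KLn}qP_{\rm miss}+e^{-\gamma\psi}\le\exp\big\{-\big((1-\eta)e^{-3\eta}\gamma\sigma-o(1)\big)\psi\big\}.\tag{7}$$

The constant in (7) tends to $\kappa$ as $\eta\downarrow0$ and $q\uparrow\bar q$.

It remains to remove the term $c_1f$ from the threshold. Given $k$, run AWR with $k'=k-c_1f$ in its place. If $f=0$, then $k'=k$. Otherwise $k\ge\lambda^{1/3}\to\infty$ and $k'\ge k(1-c_1\lambda^{-1/3})$. In both cases $k'$ is admissible.

Since $f$ is non-decreasing in $k$, the new threshold is at most $\log^*n+k+c_1$. Also,

$$\frac{\psi_n(k')}{\psi_n(k)}=\frac{k'}k\exp\Big(-\frac{\log n}k\cdot\frac{k-k'}{k'}\Big)=1-O(\lambda^{-1/3}\log\lambda)\to1.$$

Applying (7) to $k'$ proves the theorem. ∎

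## V. The Relationship Between the Two Bounds

For $d=1$, Theorems 1 and 2 differ only by a constant number of slots and an arbitrarily small error in the leading constant. This gives the main result.

**Theorem 3.** Let Assumptions 1–3 hold, with $d=1$, and let $\kappa=(1-p/\bar q)\log\frac1{1-\bar q}$.

(a) There is a constant $c$ such that the optimal violation probability tends to $1$ at threshold $\log^*n-c$ and to $0$ at threshold $\log^*n+c$. In particular, the rate-function is zero at every fixed threshold.

(b) If $b/\sqrt{\log n\,\log^*n}\to\infty$ and $bn^{-1/b}=O(1)$, then

$$E_n(b)=(\kappa+o(1))\,b\,n^{1-1/b}.$$

(c) For fixed $I>0$, the smallest threshold $b_n(I)$ with $E_n(b)\ge nI$ satisfies

$$b_n(I)=\frac{\log n}{\log\log n-\log\log\log n+\log(\kappa/I)+o(1)}.$$

*Proof.* Part (a) follows from Theorem 1(a) and from Theorem 2 with $k=2$.

For (b), apply Theorem 1(c) and Theorem 2 with $k=b-\log^*n\pm c$. Both values are admissible for a large enough $B$. They satisfy $\psi_n(k)/\psi_n(b)\to1$, because $k/b\to1$ and $\log n\,\log^*n/b^2\to0$. Now let $\epsilon\downarrow0$.

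For (c), let $b(\beta)$ be the least positive integer with $\psi_n(b)\ge\beta n$, where $\beta>0$ is fixed. Then $b(\beta)\sim\log n/\log\log n$. At this scale $\psi_n(b+1)/\psi_n(b)\to1$, so $\psi_n(b(\beta))\sim\beta n$. Taking logarithms gives

$$\frac{\log n}{b(\beta)}=\log\log n-\log\log\log n-\log\beta+o(1).$$

By (b), $b(\beta)<b_n(I)\le b(\beta')$ for large $n$ whenever $\beta<I/\kappa<\beta'$. Let $\beta$ and $\beta'$ tend to $I/\kappa$. ∎

**Remark 1 (renewal channels).** The channel of [1] has ON periods $U$ and OFF periods $D$ with finite means, and $U+D$ is aperiodic. It is mixing. Without side information,

$$\bar q=\sup_{m\ge1}\max\{\mathbb P(U>m\mid U\ge m),\ \mathbb P(D=m\mid D\ge m)\},$$

where undefined terms are omitted. The parameter $\hat q$ of [1] is the infimum of the same quantities. Theorem 3 needs neither non-negative correlation nor geometric OFF periods, and it allows heavy-tailed OFF periods. The condition $\bar q<1$ does exclude some channels, such as those with bounded OFF periods or heavy-tailed ON periods.

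**Remark 2 (Markov channels).** If the transition probabilities $p_{01},p_{10}$ lie in $(0,1)$ and there is no side information, then $\bar q=\max\{p_{01},1-p_{10}\}$. Suppose the BS also sees the current state through independent errors of any fixed probability in $(0,1)$. Bayes' rule still gives $\bar q<1$. Thus an arbitrarily small fixed estimation error removes the positive rate-functions of [1].

Finally, we show that the order of the ages is not a sufficient basis for fixed allocations. Call a policy *ordinal* if it has the following two properties:

- There are fixed numbers $m(1),m(2),\dots\ge0$, with sum at most $n$, such that the $r$-th oldest packet is always sent on at most $m(r)$ servers. These numbers may depend on $n$ and $b$.
- A packet leaves only when one of its own copies succeeds.

The OPF policy DWM-$n$ of [4], run on predicted links, is the case $m(r)=\mathbf 1\{r\le n\}$.

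**Theorem 4.** Under Assumptions 1–3, if $b=o(\log n)$, then every ordinal policy has $V_n(b)\ge e^{-o(n)}$.

*Proof.* Let $M=\lfloor(pn/2)^{1/(b+1)}\rfloor$, which tends to infinity. With probability at least $1/2$, at least $M^{b+1}$ packets arrive in slot $t$.

Suppose that at the beginning of slot $t+j$, where $0\le j\le b$, at least $M^{b+1-j}$ packets that arrived by slot $t$ remain. They hold the first ranks. Among the ranks in $(M^{b-j},M^{b+1-j}]$, choose the $M^{b-j}$ with the smallest $m(r)$. Their copies number at most $1/(M-1)$ times the sum of $m(r)$ over this interval. If all these copies fail, the supposition holds for $j+1$.

The rank intervals for different $j$ are disjoint. By (P),

$$\mathbb P(W(t+b+1)>b)\ge\tfrac12e^{-\bar\gamma n/(M-1)}.\qquad∎$$

## VI. Longer Feedback Delay and ACK/NACK Feedback

Define

$$\bar q_d=\operatorname{ess\,sup}\mathbb P\big(C_{1,1}(t)=1\mid\mathcal G_{1,1}(t-d+1)\big),\qquad\pi_1=\mathbb P(C_{1,1}(t)=1).$$

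Under *ACK/NACK feedback*, the BS learns only the states of the links it used, $d$ slots later. For this case we assume that

$$\operatorname{ess\,inf}\mathbb P\big(C_{1,1}(\Delta)=1\mid C_{1,1}(s),\,s\le0\big)\to\pi_1\quad\text{as }\Delta\to\infty.\tag{8}$$

Condition (8) holds for channels driven by a finite irreducible aperiodic Markov chain.

**Theorem 5.** Let Assumptions 1–3 hold, let the arrivals be mixing, and fix the feedback delay $d$. Consider either of the following settings, with $E_n$ defined over the corresponding policies:

(i) All links are reported and $p<q_*:=\bar q_d$.

(ii) Only ACK/NACK feedback is available, (8) holds, and $p<q_*:=\pi_1$.

For every $\epsilon>0$ there is an integer $c$ such that, for all large $n$ and all admissible $k$,

$$E_n\big(d(\log^*n+k-c)\big)\le(d\bar\gamma+\epsilon)\psi_n(k),\qquad E_n\big(d(\log^*n+k+c)\big)\ge(\kappa(q_*)-\epsilon)\psi_n(k).$$

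Moreover, the optimal largest delay is $d\log^*n+O(1)$ in the sense of Theorem 3(a), and

$$b_n(I)=\frac{d\log n}{\log\log n-\log\log\log n+O(1)}.$$

*Proof.* Theorem 1 applies in both settings and gives the upper bound.

For the lower bound, first take $d=1$. Setting (i) is Theorem 2. In setting (ii), fix $q\in(p,\pi_1)$ and choose $\Delta$ so that the left side of (8) is at least $q$. Run AWR, now calling a link promising if it was not used in the previous $\Delta$ slots. Let $\mathcal F_t$ be generated by the arrivals and the acknowledgments before slot $t$.

Given the arrivals, an acknowledgment history is an intersection of one event per link. Each event prescribes the link's states in the slots where it was used. The links therefore remain conditionally independent, and each promising link is ON with conditional probability at least $q$.

By (4), each user has $n-o(n)$ promising links. Each server has served at most $\Delta$ users in the previous $\Delta$ slots, so any $\Delta+1$ users together have promising links to all servers. By (4) and Hall's theorem, no slot is blocked. Section IV uses no other property of the channels, so it gives the bound with $\kappa(\pi_1)$.

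For general $d$, interleave $d$ subsystems, as in parallel stop-and-wait ARQ. A packet that arrives in a slot congruent to $r$ modulo $d$ is sent only in such slots. Each subsystem learns its outcomes before its next slot, so it has feedback delay one. Subsampling preserves mixing and condition (8). In setting (i), the reports from the intervening slots serve as side information, and the best prediction is $\bar q_d$.

If $W(t)>d(b+1)$, then some subsystem exceeded threshold $b$, counted in its own slots, at its most recent slot. A union bound over the $d$ subsystems gives the lower bound. The last two assertions follow as in the proof of Theorem 3. ∎

## VII. Conclusion

We studied the many-channel downlink when the ON probability that can be predicted for a link is bounded away from one. A fixed delay threshold is then violated with probability tending to one. With one-slot-old channel state, the optimal largest delay is $\log^*n+O(1)$, and exponential reliability requires a threshold of about $\log n/\log\log n$. Age-weighted replication attains the optimal trade-off between these two scales, up to a constant number of slots and an arbitrarily small relative loss in the exponent.

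The results are asymptotic, and we have not optimized the additive constants. We leave open the exact leading constant for $d>1$ and for ACK/NACK feedback over correlated channels, the range of exponents much larger than $n$, and channels whose prediction probabilities approach one.

## Appendix A: Proof of Lemma 3

Let $\alpha=\mathbb P(q_{1,1}(0)\ge q)>0$, and choose an integer $g\ge1$ with $(1-\alpha)^g\le\eta/2$. Suppose that in some slot:

- every user has at least $\alpha n/2$ promising links, and
- every $g$ users together have promising links to at least $(1-\eta)n$ servers.

By (4), fewer than $g$ users request $o(n)$ servers, and any set of users requests at most $(1-\eta)n$. Hall's condition holds, so the slot is not blocked.

For a set $S$ of users, let $Y_j(S,t)$ be the indicator that server $j$ has no promising link to $S$ in slot $t$, minus its mean $(1-\alpha)^{|S|}$. Put $\delta=\min\{\alpha,\eta\}/2$. If slot $t$ is blocked, then $\sum_jY_j(S,t)\ge\delta n$ for some $S$ of size $1$ or $g$. By Hoeffding's inequality, this has probability at most $2n^ge^{-2\delta^2n}$. This proves the first claim.

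For the second claim, fix distinct slots $t_1,\dots,t_K$ in the window and sets $S_1,\dots,S_K$ of size $1$ or $g$. For fixed $K$ there are polynomially many choices. The variables

$$\bar Y_j=\frac1K\sum_{m=1}^KY_j(S_m,t_m)$$

are i.i.d. over $j$, have mean zero, and are at most $1$.

Let $r(\tau)$ be the absolute covariance, at lag $\tau$, of the indicator that one link is promising. Mixing gives $r(\tau)\to0$. By independence across users,

$$|\operatorname{Cov}(Y_j(S,t),Y_j(S',t'))|\le g\,r(t-t').$$

As in the Blum–Hanson argument [15], we separate close pairs of slots from distant ones. Since the slots are distinct,

$$\operatorname{Var}\bar Y_j\le v_K:=g\inf_{\tau\ge0}\Big\{\frac{2\tau+1}K+\sup_{|s|>\tau}r(s)\Big\},$$

and $v_K\to0$ as $K\to\infty$.

If all $K$ slots are blocked with these sets as witnesses, then $\sum_j\bar Y_j\ge\delta n$. At least $\delta n/2$ of the $\bar Y_j$ must then be at least $\delta/2$. For large $K$, Chebyshev's inequality and independence bound the probability of this by $2^n(4v_K/\delta^2)^{\delta n/2}$. Choose $K$ so that this is at most $e^{-2In}$, and sum over the choices. ∎

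## Appendix B: Proof of Lemma 4

Let $\nu(T_0)$ be the probability that one user has more than $(p+\eta/2)T_0$ arrivals in $T_0$ consecutive slots. By the ergodic theorem, $\nu(T_0)\to0$.

If a block of $T_0$ slots has more than $(p+\eta)nT_0$ arrivals in total, then at least $\eta n/(2L)$ users exceed the level $(p+\eta/2)T_0$. This has probability at most $2^n\nu(T_0)^{\eta n/(2L)}$, which is at most $e^{-2In}$ for a large constant $T_0$.

Cover the window by at most $3n$ consecutive blocks and take a union bound. Every subinterval consists of whole blocks and at most $2T_0$ other slots. The lemma follows with $c_2=2LT_0$. ∎
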